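# STRONG APPROXIMATION OF NONPARAMETRIC AUTOREGRESSION BY REGRESSION: OPTIMAL EXPONENTS UNDER β-MIXING

Claude

*Autonomous unpublished manuscript*

Neumann and Kreiss paired a first-order autoregression of length $T$ with a fixed-design regression so that the sums of the errors over intervals differ by $O(T^{1/4}\log T)$. They assumed geometric β-mixing and bounded conditional moments of all orders. Under these conditions we obtain $O(T^\delta)$ for every $\delta>0$, for any fixed number $d$ of lags and uniformly over all rectangles. With a bounded conditional exponential moment the error is $O((\log T)^{d+3})$. If the mixing coefficients are only $O(k^{-b})$, $b>0$, and the conditional moments of order $q>2$ are bounded, then the best exponent of $T$ over polynomially large families of rectangles is $\max\{1/q,1/(2b+2)\}$. For one lag, under the original conditions together with smoothness and design assumptions, we derive sharper bounds for local polynomial estimators and wild bootstrap confidence bands.

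*AMS subject classifications.* Primary 62G07, 62M05; secondary 60F17, 62G09, 62G15.

*Key words and phrases.* Nonparametric autoregression, strong approximation, absolute regularity, local polynomial estimator, wild bootstrap.

## 1. Introduction

A common way to describe a time series without fixing a parametric form is the autoregression

$$X_t=m(X_{t-1},\dots,X_{t-d})+\varepsilon_t,\qquad t=1,\dots,T,\tag{1.1}$$

where the law of $\varepsilon_t$ given the past is centered and depends only on the $d$ lags. Inference about $m$ often proceeds as if the lagged values were fixed and the errors independent. Neumann and Kreiss (1998), cited below as NK, justified this by a coupling. They considered $d=1$ and a stationary, geometrically β-mixing chain with a continuous marginal law and bounded conditional error moments of all orders. Their Theorem 2.1 pairs the chain with a regression on a typical fixed design. Under this pairing, the error sums over any dyadic interval of probability $2^{-j}$ differ, with high probability, by at most a multiple of

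$$(T2^{-j})^{1/4}\log T+T^\delta.\tag{1.2}$$

The fourth root comes from the Skorokhod embedding. Grama and Neumann (2006) used the same device to prove asymptotic equivalence of the two experiments.

We show that the first term in (1.2) can be deleted, for any number of lags, and that the second cannot be replaced by any fixed subpolynomial sequence. We also determine the best exponent under polynomial mixing and finitely many moments, for polynomially large families of rectangles. This includes mixing coefficients that are not summable.

Much is known in neighboring situations. For independent data, the logarithmic rates of Komlós, Major and Tusnády (1975) were carried over to weighted sums with a scalar regressor by Horváth (2000) and Grama and Nussbaum (2002). Cattaneo and Yu (2024) treated several regressors, and Cattaneo, Masini and Underwood (2026) studied bootstrap couplings. For dependent variables of fixed dimension, summed in time order, optimal rates were obtained by Berkes, Liu and Wu (2014), Merlevède and Rio (2015) and Li and Wu (2026). These results do not apply here, because our sums are ordered by a regressor that depends on the earlier errors.

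Dedecker, Merlevède and Rio (2013) approximated the empirical process of a dependent sequence with a polynomial error. The martingale coupling of Cattaneo, Masini and Underwood (2025) covers local polynomial estimators for time series when $Th^{3d}\to\infty$, where $h$ is the bandwidth. The general martingale bound of Fang, Koike and Su (2026) has order $T^{1/3}$ in our normalization. Their logarithmic bound needs uniformly elliptic conditional covariances, whereas ours have rank one. To our knowledge, the exponent $1/4$ in (1.2) had not been lowered.

Our proof uses no embedding. We collect the sums over dyadic rectangles in one vector, interpolate between its law and a Gaussian law, and bound the velocity of the interpolation in each direction. Several ingredients are borrowed. Bounding transport by a velocity goes back, in this context, to Ledoux, Nourdin and Peccati (2015). Its combination with Hermite expansions and hypercontractivity is due to Bonis (2020); see also Fang and Koike (2023). The expansion over two neighborhoods is standard in Stein's method [Barbour, Karoński and Ruciński (1989)]. The dyadic factorization of rectangles is familiar from discrepancy theory [Matoušek, Nikolov and Talwar (2020)]. Eldan, Mikulincer and Zhai (2020) showed for bounded i.i.d. vectors that the coupling error is logarithmic on average over the coordinates, which suggested the form of Lemma 4.3.

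What we add is a bound in every direction for mixing martingale differences, with no condition on the covariance matrix and with a remainder small enough to give the exact exponent. The matrix identity behind it also handles the passage to a fixed design.

Section 2 contains the approximation theorems, the lower bounds and the consequence for local polynomial estimators. Section 3 deals with the bootstrap. The proofs are collected in Section 4.

## 2. Approximation of autoregression by regression

We work with the model

$$Y_t=m(U_t)+\varepsilon_t,\qquad t=1,\dots,T.\tag{2.1}$$

Throughout, there is a filtration $(\mathcal F_t)$ such that $U_t\in\mathbb R^d$ is $\mathcal F_{t-1}$-measurable, $\varepsilon_t$ is $\mathcal F_t$-measurable, and
$$\mathcal L(\varepsilon_t\mid\mathcal F_{t-1})=Q_t(U_t,\cdot).$$
Each law $Q_t(u,\cdot)$ has mean zero and variance $v_t(u)$. Model (1.1) is the case $U_t=(X_{t-1},\dots,X_{t-d})$. Stationarity is assumed only where stated.

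For a fixed design $(u_1,\dots,u_T)$, the corresponding regression model is

$$Y_t'=m(u_t)+\eta_t,\qquad \eta_t\sim Q_t(u_t,\cdot)\text{ independent}.\tag{2.2}$$

The coefficient of absolute regularity of two random elements is the total variation distance between their joint law and the product of their laws. Let $\beta(k)$ be its supremum over $j$ for $(U_t,\varepsilon_t)_{t\le j}$ and $(U_t,\varepsilon_t)_{t\ge j+k}$. Put $\mu_q=\sup_{t,u}\int|z|^qQ_t(u,dz)$. The assumptions of NK imply the following two conditions.

**(A1)** $\beta(k)=O(e^{-ck})$ for some $c>0$.

**(A2)** $\mu_q<\infty$ for every $q$.

We write $\ell=\log T$. The constants $\delta>0$ and $\lambda>0$ are arbitrary but fixed.

DEFINITION 2.1. As in NK, $V_T=\tilde O(\alpha_T,\pi_T)$ means that $P(|V_T|>C\alpha_T)\le C\pi_T$ for some constant $C$. We say that *the models can be paired* with such a bound if there is a set $\Omega_T$ of designs with $P((U_1,\dots,U_T)\notin\Omega_T)\le C\pi_T$ and, for every design in $\Omega_T$, a joint construction of (2.1) and (2.2) under which the bound holds. The constant must not depend on the design. The construction may depend on $\delta$ and $\lambda$.

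### 2.1. Partial sums over rectangles

A rectangle is a product of $d$ intervals of any kind, and $\mathcal R_{\rm all}$ is the family of all rectangles. We call nonrandom families $\mathcal R_T$ *polynomial* if $|\mathcal R_T|\le T^\kappa$ for a fixed $\kappa$. Let

$$Z(R)=\sum_{t:\,U_t\in R}\varepsilon_t,\qquad Z'(R)=\sum_{t:\,u_t\in R}\eta_t,\qquad \Delta(\mathcal R)=\sup_{R\in\mathcal R}|Z(R)-Z'(R)|.$$

THEOREM 2.1. *Assume* (A1).

(i) *Under* (A2), *the models can be paired so that* $\Delta(\mathcal R_{\rm all})=\tilde O(T^\delta,T^{-\lambda})$.

(ii) *If* $\sup_{t,u}\int e^{c|z|}Q_t(u,dz)<\infty$ *for some* $c>0$, *they can be paired so that* $\Delta(\mathcal R_{\rm all})=\tilde O(\ell^{d+3},T^{-\lambda})$.

For a weight function $w(u)=\prod_jw_j(u^{(j)})$, summation by parts in each coordinate gives

$$\Big|\sum_tw(U_t)\varepsilon_t-\sum_tw(u_t)\eta_t\Big|\le\Delta(\mathcal R_{\rm all})\prod_{j=1}^d\big(\|w_j\|_\infty+TV(w_j)\big),\tag{2.3}$$

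where $TV$ denotes total variation. Thus the fourth-root terms also disappear from Corollaries 2.1 and 2.2 of NK.

We next weaken both assumptions.

THEOREM 2.2. *Suppose that* $\beta(k)=O(k^{-b})$ *for some* $b>0$ *and that* $\mu_q<\infty$ *for some* $q>2$. *Let* $\mathcal R_T$ *be polynomial.*

(i) *The models can be paired so that*
$$\Delta(\mathcal R_T)=\tilde O\big(T^{\max\{1/q,\,1/(2b+2)\}}\ell^{d+4},\ \ell^{-1}\big).$$

(ii) *Suppose also that* $q<2b+2$, *that* $(U_t,\varepsilon_t)$ *is stationary with* $Q_t=Q$, *and that* $\int|z|^qQ(u,dz)\le Cv(u)$ *for all* $u$. *Then, for some* $c>0$, *the models can be paired so that*
$$\Delta(\mathcal R_T)\le2d\Big(\max_{t\le T}|\varepsilon_t|+\max_{t\le T}|\eta_t|\Big)+\tilde O(T^{1/q-c},T^{-c}).$$
*In particular, they can be paired with* $\Delta(\mathcal R_T)=\tilde O(\alpha_T,\pi_T)$ *for some* $\alpha_T=o(T^{1/q})$ *and* $\pi_T\to0$. *If* (A1) *holds as well, both assertions are true for* $\mathcal R_{\rm all}$, *with* $4d$ *in place of* $2d$.

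The last hypothesis in (ii) holds whenever $v$ is bounded away from zero. The exponent in (i) is below $1/4$ as soon as $b>1$ and $q>4$.

Both theorems come from a nonasymptotic Gaussian approximation. For random vectors we write $V\approx V'\ [\alpha,\pi]$ if their laws have a coupling with $P(\|V-V'\|_\infty>\alpha)\le\pi$.

PROPOSITION 2.1. *Suppose that, for some* $\tau\ge1$,
$$\sup_{t,u}\int|z|^kQ_t(u,dz)\le\tfrac12k!\,\tau^{k-2},\qquad k=2,3,\dots.\tag{2.4}$$
*Let* $T\ge3$, $|\mathcal R|\le T^\kappa$ *and* $L\in\{1,\dots,T\}$. *Let* $G$ *be the centered Gaussian vector with the same covariance as* $Z=(Z(R))_{R\in\mathcal R}$. *For a constant* $C$ *depending only on* $d,\kappa,\lambda$, *put*
$$\alpha=C\ell^{d+2}\big(\sqrt{L\ell}+\tau\ell\big),\qquad\pi=C\big(T^{-\lambda}+T\beta(L)/L\big).$$
*Then* $Z\approx G\ [\alpha,\pi]$. *Moreover,* $(Z'(R))_{R\in\mathcal R}\approx G\ [\alpha,\pi]$ *for all designs outside a set of probability at most* $\pi$.

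### 2.2. Lower bounds

The lower bounds already hold in the setting of NK. Let $(X_t)$ be a stationary real Markov chain with continuous marginal distribution function $F$, and let $U_t=X_{t-1}$. Let $\mathcal D_T$ consist of the intervals
$$[F^{-1}((k-1)2^{-j}),F^{-1}(k2^{-j})),\qquad 1\le k\le2^j\le T,$$
with $F^{-1}(0)=-\infty$ and $F^{-1}(1)=\infty$. Call a sequence $\alpha_T\ge1$ *attainable* if the models can be paired so that $\Delta(\mathcal D_T)=\tilde O(\alpha_T,\pi_T)$ for some $\pi_T\to0$.

THEOREM 2.3. (i) *If* $\alpha_T=T^{o(1)}$, *there is an i.i.d. sequence satisfying* (A2) *for which* $\alpha_T$ *is not attainable. For i.i.d. Laplace variables, no* $\alpha_T=o(\log T)$ *is attainable.*

(ii) *If* $q>2$ *and* $\alpha_T=o(T^{1/q})$, *there is an i.i.d. sequence with* $\mu_q<\infty$ *for which* $\alpha_T$ *is not attainable.*

(iii) *For every* $b>0$ *there is a chain with* $\beta(k)=O(k^{-b})$ *and* $1\le|\varepsilon_t|\le2$ *for which no* $\alpha_T=o(T^{1/(2b+2)})$ *is attainable.*

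Hence the rates in Theorems 2.1(i) and 2.2(ii) cannot be improved over their classes of models. Those in Theorems 2.1(ii) and 2.2(i) are optimal up to powers of $\log T$.

### 2.3. Local polynomial estimators

Here and in Section 3 we consider (1.1) with $d=1$ and a compact interval $\mathcal X$. We assume the following.

**(A3)** $(X_t)$ is a stationary Markov chain with a bounded marginal density. On a neighborhood of $\mathcal X$, this density and $v$ are bounded away from zero, and $m$ has a bounded $r$th derivative, $r\ge1$.

**(A4)** The kernel $K\ge0$ has bounded variation, support in $[-1,1]$ and positive integral. The bandwidth satisfies $T^{c-1}\le h\le T^{-c}$ for some $c>0$.

Let $\hat m_h(x)=\sum_tw_t(x)X_t$ be the local polynomial estimator of degree $r-1$. Let $\tilde m_h(x)=\sum_tw_t'(x)Y_t'$ be the same estimator in model (2.2).

THEOREM 2.4. *Under* (A1) *to* (A4), *the models can be paired so that*
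$$\sup_{x\in\mathcal X}|\hat m_h(x)-\tilde m_h(x)|=\tilde O\big((Th)^{-1}T^\delta+h^r(Th)^{-1/2}\ell,\ T^{-\lambda}\big).$$
*Under the moment condition of Theorem* 2.1(ii), $T^\delta$ *may be replaced by* $\ell^4$.

Theorem 2.2 of NK has the same second term, but its first term is $(Th)^{-3/4}\ell$.

## 3. The bootstrap

Let $x_0,\dots,x_T$ be the observed sample, and take $u_t=x_{t-1}$ as the design. The wild bootstrap errors are
$$\varepsilon_t^*=(x_t-\hat m_h(x_{t-1}))\,e_t.$$
The multipliers $e_t$ are i.i.d. and independent of the sample. We assume that they have mean zero and variance one, and that $Ee^{c|e_1|}<\infty$ for some $c>0$.

### 3.1. Approximation of the bootstrap process

THEOREM 3.1. *Assume* (A1) *to* (A4). *Uniformly over all samples outside a set of probability* $O(T^{-\lambda})$, *the multipliers can be paired with a copy of the chain so that*
$$\sup_{x\in\mathcal X}\Big|\sum_tw_t(x)\varepsilon_t-\sum_tw_t'(x)\varepsilon_t^*\Big|=\tilde O\big((Th)^{-1}T^\delta+h^r(Th)^{-1/2}\ell,\ T^{-\lambda}\big).$$

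### 3.2. Confidence bands

As in NK, we consider bands for the smoothed function $m_h(x)=\sum_tw_t(x)m(X_{t-1})$. For $0<\alpha<1$, let $t_\alpha^*$ be the conditional $(1-\alpha)$-quantile of $V^*=\sup_{x\in\mathcal X}|\sum_tw_t'(x)\varepsilon_t^*|$.

THEOREM 3.2. *Under* (A1) *to* (A4),
$$P\Big(\sup_{x\in\mathcal X}|\hat m_h(x)-m_h(x)|\le t_\alpha^*\Big)=1-\alpha+O\big((Th)^{-1/2}T^\delta+h^r\ell^{3/2}\big).$$

If $h=O(T^{-1/(2r+1)})$, which includes the usual optimal order, the coverage error is $O((Th)^{-1/2}T^\delta)$. The bound in Theorem 3.2 of NK is $O((Th)^{-1/4}\ell^{3/2})$. Their bootstrap theorems are stated without smoothness of $m$ and for multipliers with all moments finite. We use the smoothness to control the residuals.

### 3.3. Further remarks

Theorems 2.1 and 2.2(i) require neither stationarity nor continuous regressors. Time may therefore be appended as a further coordinate of $U_t$. The bounds then also hold for sums restricted to arbitrary time windows, with $d+1$ in place of $d$.

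We have not determined the best powers of $\log T$. Under polynomial mixing we make no claim for $\mathcal R_{\rm all}$. Our proofs use the martingale property of the errors, so they do not cover misspecified models.

## 4. Proofs

The letters $C,c$ denote positive constants that may change, and $T$ is taken large. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm, and $A:A'=\operatorname{tr}(A^\top A')$.

Couplings can be glued along a common marginal. Hence relations $\approx$ can be chained, with both parameters adding. For the same reason, a coupling of functions of two samples extends to a coupling of the samples. We use the following known facts.

**(F1)** [Strassen (1965).] If $P(V\in F)\le P(\operatorname{dist}_\infty(V',F)\le\alpha)+\pi$ for all closed $F$, then $V\approx V'\ [\alpha,\pi]$.

**(F2)** [Berbee (1979).] Suppose each term of a finite sequence has coefficient of absolute regularity at most $\beta$ with its predecessors. Then there is an independent sequence with the same marginals, each term of which differs from the original with probability at most $\beta$.

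**(F3)** [Pinelis (1994), Theorem 3.3.] Let $g_t$ be martingale differences in a Euclidean space with $\sum_tE(|g_t|^k\mid\mathcal F_{t-1})\le\frac12k!\,V\tau^{k-2}$ for all $k\ge2$, where $V$ is a constant. Then $P(|\sum_t g_t|>2\sqrt{Vx}+4\tau x)\le2e^{-x}$.

**(F4)** [Tropp (2012), Theorem 1.1.] Let $W_i$ be independent positive semidefinite $D\times D$ matrices with $\|W_i\|\le1$ and $\|\sum EW_i\|\le p$. Then $P(\|\sum W_i\|>8p)\le De^{-p}$.

Let $g_t$ be functions of $U_t$ with $|g_t|\le M$ and $\sum E|g_t|^2\le V$. Apply (F2) to the odd and the even blocks of $L$ regressors, and then (F3) to the block sums. This gives

$$\Big|\sum_t(g_t-Eg_t)\Big|\le C\big(\sqrt{LV\ell}+LM\ell\big)\tag{4.1}$$

simultaneously for polynomially many such sequences, outside an event of probability $C(T^{-\lambda}+T\beta(L)/L)$.

The first lemma is a variant of the integral solution of Lyapunov's equation.

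LEMMA 4.1. *Let* $A$ *be positive definite. There are matrices* $H(a,a')$, *bilinear in* $a,a'\in\mathbb R^D$, *and positive semidefinite matrices* $M_w$, $w\in\mathbb R^D$, *such that*
$$aa'^\top=H(a,a')A^{1/2}+A^{1/2}H(a',a)^\top,\tag{4.2}$$
$$|H(a,a')^\top w|^2\le\tfrac12|a'|^2\,a^\top M_wa,\qquad\operatorname{tr}(AM_w)=\tfrac12|w|^2.\tag{4.3}$$

PROOF. Put $P_\theta=\exp(-\theta A^{-1})$ and
$$H(a,a')=\int_0^\infty A^{-1}P_\theta aa'^\top P_\theta A^{-1/2}\,d\theta,\qquad M_w=\int_0^\infty A^{-1}P_\theta ww^\top P_\theta A^{-1}\,d\theta.$$
The right side of (4.2) equals $-\int_0^\infty\frac d{d\theta}(P_\theta aa'^\top P_\theta)\,d\theta=aa'^\top$. Both parts of (4.3) follow from $\int_0^\infty A^{-1}P_{2\theta}\,d\theta=I/2$, the first after applying the Cauchy–Schwarz inequality in $\theta$. □

Let $N$ be standard normal in $\mathbb R^D$ and put $\mathcal E(y)=\exp(\langle y,N\rangle-|y|^2/2)$. Then
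$$\nabla\mathcal E(y)=(N-y)\mathcal E(y),\qquad\nabla^2\mathcal E(y)=\big((N-y)(N-y)^\top-I\big)\mathcal E(y).$$
Under the density $\mathcal E(y)$, the vector $N-y$ is standard normal. For all vectors $y,g,g'$ and matrices $W$ we therefore have

$$E\mathcal E(y)=1,\qquad E|W\nabla\mathcal E(y)|\le|W|,\qquad E\big|\nabla^2\mathcal E(y)[g,g']\big|\le2|g||g'|.\tag{4.4}$$

LEMMA 4.2. *Let* $p\ge2$, *and let* $g_i,g_i',y_i$ *be finitely many fixed vectors with* $|y_i|\le p^{-1/2}$. *Then, with an absolute constant,*
$$\Big\|\sum_i\nabla^2\mathcal E(y_i)[g_i,g_i']\Big\|_{L^p}\le Cp\Big(\sum_i|g_i|^2\Big)^{1/2}\Big\|\sum_ig_i'g_i'^\top\Big\|^{1/2}.$$

PROOF. By Taylor's series, the sum equals $\sum_{k\ge0}\nabla^{k+2}\mathcal E(0)[f_k]/k!$, where $f_k=\sum_ig_i'\otimes g_i\otimes y_i^{\otimes k}$. The variable $\nabla^{k+2}\mathcal E(0)[f_k]$ is a Gaussian chaos of order $k+2$ with second moment at most $(k+2)!\,|f_k|^2$. By hypercontractivity [Janson (1997), Theorem 5.10], its $L^p$ norm is at most $p^{(k+2)/2}$ times its $L^2$ norm.

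Regard $f_k$ as the product of the matrix with columns $g_i'$ and the matrix with rows $g_i\otimes y_i^{\otimes k}$. This gives
$$|f_k|^2\le p^{-k}\Big\|\sum_ig_i'g_i'^\top\Big\|\sum_i|g_i|^2.$$
The assertion follows since $\sum_k\sqrt{(k+2)!}/k!<\infty$. □

The next lemma is the main step.

LEMMA 4.3. *Let* $\xi_1,\dots,\xi_n$ *be centered vectors in* $\mathbb R^D$ *with finite third moments and* $E\xi_i\xi_j^\top=0$ *for* $i\ne j$. *Suppose that, for every* $i$, *the coefficient of absolute regularity of* $(\xi_j)_{j\le i}$ *and* $(\xi_j)_{j\ge i+2}$ *is at most* $\beta$. *Let* $S=\sum\xi_i$ *have covariance* $\Sigma$. *For* $B>0$ *and* $p\ge2$ *put*
$$\Lambda=\log(e+\|\Sigma\|/B^2),\qquad\epsilon=n\beta+nDe^{-p}+\sum_iE\big[(|\xi_i|/B)^3\,1(|\xi_i|>B)\big].$$
*Then, for every finite subset* $\mathcal W$ *of the unit ball and with an absolute constant* $C$,
$$(\langle w,S\rangle)_{w\in\mathcal W}\approx(\langle w,\Sigma^{1/2}N\rangle)_{w\in\mathcal W}\quad\big[CpB\Lambda,\ C(\epsilon+|\mathcal W|p\Lambda e^{-p})\big].$$

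PROOF. (i) *Interpolation.* By (F2), choose $\xi_i^*$ distributed as $\xi_i$, with $P(\xi_i^*\ne\xi_i)\le\beta$, independent along the odd indices and along the even indices. Let $\tilde\xi_i$ be copies of the $\xi_i$, independent of each other and of these variables. Let $N$ be independent of all of them. For $0\le s\le1$ define
$$\sigma=5\sqrt p\,B,\qquad\omega=\sqrt{1-s},\qquad A_s=s\Sigma+\sigma^2I,\qquad\Xi_s=\omega S+A_s^{1/2}N.$$
With $\rho(s)=\min\{1/s,\,1+\|\Sigma\|/\sigma^2\}$ we have $A_1\preceq\rho(s)A_s$ and $\int_0^1\rho\le2\Lambda$.

For $0<s<1$ we shall construct random vectors $V_s,V_s'$ such that

$$\frac d{ds}E\phi(\Xi_s)=E\langle\nabla\phi(\Xi_s),V_s+V_s'\rangle\tag{4.5}$$

for all smooth $\phi$ with bounded derivatives, and

$$\sup_{|w|\le1}\|\langle w,V_s\rangle\|_{L^p}\le C_0pB\rho(s),\qquad E|V_s'|\le CB\epsilon/\omega.\tag{4.6}$$

Fix $s$, and write $A=A_s$ and $F(x)=E\phi(\omega x+A^{1/2}N)$. By Gaussian integration by parts, the left side of (4.5) is

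$$\frac1{2\omega^2}E\big[\Sigma:\nabla^2F(S)-\langle S,\nabla F(S)\rangle\big].\tag{4.7}$$

Put $y(c)=-\omega A^{-1/2}c$, and let $E_N$ denote expectation over $N$ alone. Shifting $N$ gives $\nabla F(S-c)=\omega E_N[\nabla\phi(\Xi_s)\mathcal E(y(c))]$. Differentiating in $c$, we get

$$\nabla^{k+1}F(S-c)[a_0,\dots,a_k]=\omega^{k+1}E_N\Big[\langle\nabla\phi(\Xi_s),a_0\rangle\,\nabla^k\mathcal E(y(c))[A^{-1/2}a_1,\dots,A^{-1/2}a_k]\Big].\tag{4.8}$$

(ii) *Expansion.* Let
$$\zeta_i=\sum_{|j-i|\le1}\xi_j,\qquad\chi_i=\sum_{|j-i|\le2}\xi_j,\qquad\Sigma_i=E\xi_i\zeta_i^\top=E\tilde\xi_i\tilde\xi_i^\top.$$
Then $\Sigma=\sum\Sigma_i$. Expand $\nabla F(S-\zeta_i)$ around $S$, and then compare $\nabla^2F(S)$ with $\nabla^2F(S-\chi_i)$. The expectation in (4.7) becomes the sum over $i$ of the expectations of

$$\begin{aligned}&-\langle\xi_i,\nabla F(S-\zeta_i)\rangle+(\Sigma_i-\xi_i\zeta_i^\top):\nabla^2F(S-\chi_i)\\&\quad+\int_0^1(1-\theta)\nabla^3F(S-\theta\zeta_i)[\xi_i,\zeta_i,\zeta_i]\,d\theta\\&\quad+\int_0^1\nabla^3F(S-\theta\chi_i)[\tilde\xi_i,\tilde\xi_i,\chi_i]\,d\theta-\int_0^1\nabla^3F(S-\theta\chi_i)[\xi_i,\zeta_i,\chi_i]\,d\theta.\end{aligned}\tag{4.9}$$

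Let $\bar\xi_i$ be the largest of $|\tilde\xi_i|$ and the $|\xi_j|$ with $|j-i|\le2$. Then

$$\sum_iE\big[(\bar\xi_i/B)^3\,1(\bar\xi_i>B)\big]\le6\epsilon.\tag{4.10}$$

(iii) *Terms of order one and two.* Let $\mathcal G_{i,k}=\sigma(\xi_j:|j-i|\ge k)$. The coefficient of absolute regularity of $\xi_i$ and $\mathcal G_{i,2}$ is at most $3\beta$. Indeed, separating past, middle and future costs $2\beta$, and rejoining past and future costs $\beta$. The same bound holds for $\xi_i\zeta_i^\top$ and $\mathcal G_{i,3}$.

If $W$ and $\mathcal G$ have coefficient at most $3\beta$, truncation at any level $M$ shows that
$$E|E(W\mid\mathcal G)-EW|\le6M\beta+2E\big[|W|1(|W|>M)\big].$$
Put $r_i=E(\xi_i\mid\mathcal G_{i,2})$ and $R_i=\Sigma_i-E(\xi_i\zeta_i^\top\mid\mathcal G_{i,3})$. Taking $M=B$ and $M=3B^2$, and using (4.10), we obtain $\sum E|r_i|\le CB\epsilon$ and $\sum E|R_i|\le CB^2\epsilon$.

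The vector $S-\zeta_i$ is $\mathcal G_{i,2}$-measurable and $S-\chi_i$ is $\mathcal G_{i,3}$-measurable. By conditioning and (4.8), the first line of (4.9) contributes to (4.5) the vector
$$-\frac1{2\omega}\sum_ir_i\,\mathcal E(y(\zeta_i))+\frac12\sum_iR_iA^{-1/2}\nabla\mathcal E(y(\chi_i)).$$
By (4.4) and $\|A^{-1/2}\|\le1/\sigma$, its expected norm is at most $CB\epsilon/\omega$. We include it in $V_s'$.

(iv) *Terms of order three.* Apply (F4) to the matrices
$$pA_1^{-1/2}\xi_i^*\xi_i^{*\top}A_1^{-1/2}\,1(|\xi_i^*|\le B)$$
for odd $i$, for even $i$, and with $\tilde\xi_i$ in place of $\xi_i^*$. All three sums have norm at most $8p$ on an event $\mathcal A$ with $P(\mathcal A^c)\le3De^{-p}$.

Call $i$ *good* if $\mathcal A$ occurs, $\bar\xi_i\le B$, and $\xi_j=\xi_j^*$ for all $|j-i|\le2$. Otherwise call it *bad*. If $(c_i)$ is any of the sequences $(\xi_i),(\tilde\xi_i),(\zeta_i),(\chi_i)$, the Cauchy–Schwarz inequality gives

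$$|c_i|\le5B\ \text{ for good }i,\qquad\sum_{i\text{ good}}c_ic_i^\top\preceq400A_1\preceq400\rho(s)A.\tag{4.11}$$

Each integrand in (4.9) is a bounded multiple of $\nabla^3F(S-\theta c_i)[a_i,a_i',c_i]$, where $(a_i),(a_i'),(c_i)$ are among these four sequences. It suffices to treat one such integrand for fixed $\theta$. Put $y_i=y(\theta c_i)$.

By (4.8), including the factor $1/(2\omega^2)$ of (4.7), the bad indices contribute
$$\frac\omega2\sum_{i\text{ bad}}a_i\,\nabla^2\mathcal E(y_i)[A^{-1/2}a_i',A^{-1/2}c_i].$$
By (4.4) and (4.10), its expected norm is at most
$$C\sigma^{-2}\sum_iE\big[\bar\xi_i^3\,1(i\text{ bad})\big]\le C\sigma^{-2}B^3(6\epsilon+5n\beta+3nDe^{-p})\le CB\epsilon.$$
We include it in $V_s'$ as well.

For good $i$ we use a different representation. Put $H_i=H(a_i,a_i')+H(a_i',a_i)$. By (4.2), the matrices $a_ia_i'^\top$ and $H_iA^{1/2}$ have the same symmetric part. With the coordinate vectors $\mathbf e_k$, this means
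$$\nabla^3F[a_i,a_i',c_i]=\sum_k\nabla^3F[H_i\mathbf e_k,A^{1/2}\mathbf e_k,c_i].$$
By (4.8), the good indices therefore contribute $\frac\omega2\sum_{i\text{ good}}H_i\nabla^2\mathcal E(y_i)A^{-1/2}c_i$. These contributions make up $V_s$. The component in a direction $w$ with $|w|\le1$ is
$$\frac\omega2\sum_{i\text{ good}}\nabla^2\mathcal E(y_i)[H_i^\top w,A^{-1/2}c_i].$$
Here $|y_i|\le5B/\sigma=p^{-1/2}$. By (4.3) and (4.11),
$$\sum_{i\text{ good}}|H_i^\top w|^2\le CB^2\rho(s)\operatorname{tr}(AM_w)\le CB^2\rho(s),\qquad\Big\|\sum_{i\text{ good}}A^{-1/2}c_ic_i^\top A^{-1/2}\Big\|\le400\rho(s).$$
Lemma 4.2, applied conditionally on everything except $N$, bounds the $L^p$ norm of this component by $CpB\rho(s)$. This proves (4.5) and (4.6).

(v) *The coupling.* Write $\Pi x=(\langle w,x\rangle)_{w\in\mathcal W}$, and let $\mathcal K\subset\mathbb R^{\mathcal W}$ be closed and nonempty. Let $g$ be the convolution of $x\mapsto\operatorname{dist}_\infty(\Pi x,\mathcal K)$ with a smooth density supported in the ball of radius $B$. Then $g$ differs from this distance by at most $B$, and $|\langle\nabla g(x),z\rangle|\le\|\Pi z\|_\infty$ for all $x,z$.

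Choose a smooth $\psi$ with $\psi=1$ on $(-\infty,1]$, $\psi=0$ on $[3,\infty)$ and $-1\le\psi'\le0$. Put
$$\varrho(s)=eC_0pB\int_0^s\rho,\qquad\phi_s(x)=\psi\big((g(x)-\varrho(s))/B\big).$$
By (4.5) and the chain rule,
$$\frac d{ds}E\phi_s(\Xi_s)\ge-\frac1B\Big\{E|V_s'|+E\big(\|\Pi V_s\|_\infty-\varrho'(s)\big)_+\Big\}.$$
Since $(x-a)_+\le x^p/a^{p-1}$ for $x\ge0$ and $a>0$, (4.6) bounds the last expectation by $|\mathcal W|e^{-p}\varrho'(s)$. Integration over $s$ yields
$$P(\Pi\Xi_0\in\mathcal K)\le P\big(\operatorname{dist}_\infty(\Pi\Xi_1,\mathcal K)\le\varrho(1)+4B\big)+C(\epsilon+|\mathcal W|p\Lambda e^{-p}).$$
Thus (F1) couples $\Pi\Xi_0$ and $\Pi\Xi_1$ with the asserted accuracy.

Finally, $\Xi_0$ and $\Xi_1$ are, in law, $S$ and $\Sigma^{1/2}N$ plus independent $N(0,\sigma^2I)$ noise. The image of this noise under $\Pi$ has maximum norm at most $\sigma\sqrt{2p}\le8pB$, except with probability $2|\mathcal W|e^{-p}$. □

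PROOF OF PROPOSITION 2.1. (i) *Reduction to a vector sum.* On each axis, the endpoints of the rectangles divide the line into at most $4|\mathcal R|+1$ points and open intervals. Number these pieces in order, and add empty ones until there are $2^J$ of them, with $1\le J\le C\ell$. Consider all products of dyadic ranges of pieces. Their number $D$ is at most $T^C$. Every point lies in exactly $(J+1)^d$ of them, and every $R\in\mathcal R$ is a disjoint union of at most $(2J)^d$ of them.

Let $\Phi(u)\in\mathbb R^D$ be the vector of their indicators, divided by $(J+1)^{d/2}$. Then
$$|\Phi(u)|=1,\qquad1_R(u)=\Gamma\langle w_R,\Phi(u)\rangle,\qquad\Gamma=2^{d/2}(J+1)^d\le C\ell^d,$$
for suitable $w_R$ with $|w_R|\le1$.

(ii) *Gaussian approximation.* Let $\xi_i$ be the sum of $\varepsilon_t\Phi(U_t)$ over the $i$th block of $L$ consecutive times, $i\le n=\lceil T/L\rceil$. The last block may be shorter. These vectors are uncorrelated, and the covariance of their sum is
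$$\Sigma=\sum_tE\,a_t(U_t)a_t(U_t)^\top,\qquad a_t(u)=v_t(u)^{1/2}\Phi(u).$$
Here $|a_t|\le1$, so $\|\Sigma\|\le T$.

Take $p=C_1\ell$ and $B=2\sqrt{Lp}+4\tau p$. By (F3), $P(|\xi_i|>xB)\le2e^{-px}$ for $x\ge1$. Hence $\epsilon\le n\beta(L)+CnDe^{-p}$ in Lemma 4.3, and $\Lambda\le C\ell$. For large $C_1$ the lemma gives $Z\approx G\ [C\Gamma\ell^2B,\pi]$, which is the first assertion.

For every design, the same argument with $\beta=0$ couples $Z'$ with $(\Gamma\langle w_R,\hat\Sigma^{1/2}N\rangle)_R$, where $\hat\Sigma=\sum_ta_t(u_t)a_t(u_t)^\top$.

(iii) *Comparison of the two Gaussian laws.* Apply Lemma 4.1 with $A=\Sigma+\sigma^2I$, where now $\sigma^2=L\ell$. Put
$$H_t(u)=H(a_t(u),a_t(u)),\qquad\hat H=\sum_t\big(H_t(u_t)-EH_t(U_t)\big).$$
By (4.2), $\hat\Sigma-\Sigma=\hat HA^{1/2}+A^{1/2}\hat H^\top$. Therefore
$$(A^{1/2}+\hat H)(A^{1/2}+\hat H)^\top=\hat\Sigma+\sigma^2I+\hat H\hat H^\top.$$
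With independent standard normal $N,N',N''$, it follows that

$$\hat\Sigma^{1/2}N+\sigma N'+\hat HN''=_dA^{1/2}N+\hat HN,\qquad A^{1/2}N=_d\Sigma^{1/2}N+\sigma N'.\tag{4.12}$$

By (4.3), the vectors $g_t=H_t(U_t)^\top w_R$ satisfy $|g_t|\le1/(2\sigma)$ and $\sum E|g_t|^2\le1/4$. By (4.1), $\max_R|\hat H^\top w_R|\le C\sigma$ for all designs outside a set of probability at most $\pi$. For the remaining designs, each summand in (4.12) that carries a factor $\sigma$ or $\hat H$ has standard deviation at most $C\sigma$ in every direction $w_R$. Hence
$$(\Gamma\langle w_R,\hat\Sigma^{1/2}N\rangle)_R\approx G\quad[C\Gamma\sigma\sqrt\ell,\ CT^{-\lambda}],$$
which completes the proof. □

Two further devices are used repeatedly below.

*Truncation.* Suppose $\mu_q\le1$, as we may after rescaling. For $\tau\ge1$ let
$$c_t(u)=\int_{|z|\le\tau}z\,Q_t(u,dz),\qquad\bar\varepsilon_t=\varepsilon_t1(|\varepsilon_t|\le\tau)-c_t(U_t),$$
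and define $\bar\eta_t$ likewise. Then $|c_t|\le\tau^{1-q}$. The truncated errors satisfy (2.4) with $2\tau$, and the mixing coefficients do not increase. If $\tau^q\ge T$, truncation changes all sums in either model by at most $\tau$, except with probability $T\tau^{-q}$. By Proposition 2.1, for polynomial $\mathcal R_T$ and $\tau^q\ge T$ the models can be paired so that

$$\Delta(\mathcal R_T)=\tilde O\big(\ell^{d+2}(\sqrt{L\ell}+\tau\ell),\ T^{-\lambda}+T\beta(L)/L+T\tau^{-q}\big).\tag{4.13}$$

*The grid of order $k$.* On each axis take the $i/k$-quantiles, $0<i<k$, of the law of that coordinate of $U_t$ averaged over $t\le T$. They divide the axis into points and open intervals. Products of such pieces are called *cells*, and there are at most $(2k)^d$ of them. A *slab* is a set on which one coordinate lies in one of the open intervals. There are at most $dk$ slabs, each containing at most $T/k$ regressors in expectation. By (4.1),

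$$\text{every slab contains at most }C(T/k+L\ell)\text{ regressors},\tag{4.14}$$

except with probability $C(T^{-\lambda}+T\beta(L)/L)$. We always include this property in the definition of $\Omega_T$.

For a rectangle $R$, let $R^\circ$ be the union of the cells contained in $R$. It is one of at most $(2k)^{2d}$ rectangles. The cells that meet $R$ without being contained in it lie in at most $2d$ slabs.

PROOF OF THEOREM 2.1. Take $L=\lceil C\ell\rceil$ with $T\beta(L)\le T^{-\lambda}$, and use the grid of order $T$. By (4.14), except with probability $CT^{-\lambda}$,

$$\sup_R|Z(R)-Z(R^\circ)|\le C\ell^2\max_t|\varepsilon_t|,\tag{4.15}$$

and likewise for $Z'$.

For (i), take $\tau=T^{\delta/2}$ and $q$ so large that $T\tau^{-q}\le T^{-\lambda}$. Apply (4.13) to the rectangles $R^\circ$. The maxima in (4.15) are $\tilde O(\tau,T^{-\lambda})$, and the assertion follows.

For (ii), a rescaling gives (2.4) with $\tau=1$. Proposition 2.1 gives the error $C\ell^{d+3}$ on the rectangles $R^\circ$, and the maxima in (4.15) are $\tilde O(\ell,T^{-\lambda})$. □

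PROOF OF THEOREM 2.2. Part (i) is (4.13) with $L=\lceil T^{1/(b+1)}\ell\rceil$ and $\tau=T^{1/q}\ell$.

For part (ii) we truncate slightly below $T^{1/q}$. The few larger errors are spread over coarse cells and then absorbed by the Gaussian approximation of an initial stretch of the sample. A related use of one block to absorb the errors of others appears in Li and Wu (2026).

(a) *Parameters.* Rescale so that $\int|z|^qQ(u,dz)\le v(u)$. Jensen's inequality then gives $v\le1$ and $\mu_q\le1$. For small $\gamma>0$ put
$$\tau=T^{1/q-\gamma},\qquad L=\lceil\tau^2\rceil,\qquad T_1=\lceil T^{1-(q+1)\gamma}\rceil,\qquad k=\lceil T^{(2q+1)\gamma}\rceil.$$
Since $2<q<2b+2$, we can fix $\gamma<1/q$ so small that

$$T\beta(L)/L=O(T^{-\gamma}),\qquad L\ell\le T/k\le T_1,\qquad k^d\tau^{2-q}T/T_1=O(T^{-3\gamma}).\tag{4.16}$$

All exceptional events in steps (b) to (d) have probability $O(T^{-\gamma})$. The conditional variance of $\varepsilon_t-\bar\varepsilon_t$ is at most $\tau^{2-q}v(U_t)$. Hence that of $\bar\varepsilon_t$, denoted by $\bar v(U_t)$, is at least $v(U_t)/2$ for large $T$.

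(b) *Decomposition.* Let $Z_1(R)$ and $Z_2(R)$ be the sums of $\bar\varepsilon_t1_R(U_t)$ over $t\le T_1$ and over $t>T_1+L$, respectively. Let $M$ be the signed measure that places mass $\varepsilon_t-\bar\varepsilon_t$ at $U_t$ for each $t>T_1+L$.

Since $T_1\tau^{-q}=O(T^{-\gamma})$, we may assume that no error up to time $T_1+L$ exceeds $\tau$ in modulus. The centering terms up to that time total at most $C\tau$. Applying (F3) to the $L$ omitted times, we get

$$\max_{R\in\mathcal R_T}|Z(R)-Z_1(R)-Z_2(R)-M(R)|\le C\tau\ell.\tag{4.17}$$

(c) *Spreading the large errors.* Use the grid of order $k$. By (4.14), each slab is visited at most $CT/k$ times. The visits are predictable. Hence the probability that two of the first $CT/k$ visits to some slab carry errors exceeding $\tau$ in modulus is at most
$$dk\,(CT\tau^{-q}/k)^2=O(T^{-\gamma}).$$
The centering terms in a slab total at most $CT\tau^{1-q}/k\le C\tau$. So the variation measure $|M|$ gives each slab mass at most $\max_t|\varepsilon_t|+C\tau$.

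Let $\nu$ be the measure $T_1\bar v(u)P(U_1\in du)$. On each cell $I$ put $f=M(I)/\nu(I)$. If $\nu(I)=0$, then $v=0$ almost surely on $I$, so $M$ vanishes there and we put $f=0$. Let $\bar M(R)=\int_Rf\,d\nu$.

Only cells cut by $R$ contribute to $M(R)-\bar M(R)$, and each contributes at most $|M|(I)$. With (4.17), this gives

$$\max_{R\in\mathcal R_T}|Z(R)-Z_1(R)-Z_2(R)-\bar M(R)|\le2d\max_t|\varepsilon_t|+C\tau\ell.\tag{4.18}$$

Orthogonality of martingale differences and (4.16) also give

$$E\int f^2d\nu\le\sum_{I:\,\nu(I)>0}\frac{T\tau^{2-q}E[v(U_1)1_I(U_1)]}{\nu(I)}\le2(2k)^d\tau^{2-q}\frac T{T_1}=O(T^{-3\gamma}).\tag{4.19}$$

(d) *Absorption.* At a cost $\beta(L)$ in total variation, we may take $Z_1$ independent of $(Z_2,f)$. Apply Proposition 2.1 with the errors outside the relevant time range set to zero. This gives Gaussian vectors $G_1,G_2$ with $Z_i\approx G_i\ [C\tau\ell^{d+3},CT^{-\gamma}]$. Replace $Z_1$ by $G_1$, still independent of $(Z_2,f)$.

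The vector $G_1$ consists of the values on $\mathcal R_T$ of a white noise with intensity $\nu$. By the Cameron–Martin formula and Pinsker's inequality, adding the drift $f\,d\nu$ changes its law by at most $\frac12(\int f^2d\nu)^{1/2}$ in total variation. We apply this conditionally on $(Z_2,f)$. By (4.19), $\bar M$ can be dropped at a cost $O(T^{-\gamma})$. Thus, with independent $G_1$ and $G_2$,

$$Z_1+Z_2+\bar M\approx G_1+G_2\quad[C\tau\ell^{d+3},\ CT^{-\gamma}].\tag{4.20}$$

Steps (b) to (d) apply to the regression model with the same $\nu$, $G_1$ and $G_2$. Apart from Proposition 2.1 and (4.14), the design enters only through (4.19) and the cells with $\nu(I)=0$. The latter exclude a null set of designs. The bound (4.19) holds on average over designs, so by Markov's inequality it holds with $T^{-2\gamma}$ outside a set of probability $O(T^{-\gamma})$, which is enough. Gluing the two versions of (4.20) and using (4.18) proves the inequality with $c=\gamma/2$.

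(e) *The remaining assertions.* Since $E|\varepsilon_1|^q<\infty$, there is $\alpha_T=o(T^{1/q})$, with $\alpha_T\ge T^{1/q-c}$, such that $\theta_T=TP(|\varepsilon_1|>\alpha_T)\to0$. By Markov's inequality, $P(\max_t|\eta_t|>\alpha_T)\le\theta_T^{1/2}$ for all designs outside a set of probability at most $\theta_T^{1/2}$. This gives the rate $o(T^{1/q})$.

Under (A1), apply what has been proved to the rectangles $R^\circ$ of the grid of order $kT$. By (4.14) with a logarithmic block length, each of its slabs contains at most $C\ell^2$ regressors. Each lies in a slab of order $k$, and so contains at most one error exceeding $\tau$. Thus $|Z(R)-Z(R^\circ)|\le2d\max_t|\varepsilon_t|+C\tau\ell^2$, and likewise for $Z'$. □

PROOF OF THEOREM 2.3. (i) and (ii). Let the $X_t$ be i.i.d. with a symmetric continuous law, so that $m=0$ and $\varepsilon_t=X_t$. Choose $z_T$ with $P(|X_0|>z_T)=1/T$. We show that every attainable sequence satisfies $\alpha_T\ge cz_T$ for large $T$.

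The intervals of the finest level in $\mathcal D_T$ have probability in $[1/T,2/T)$. The total probability of those containing no design point has expectation at least $(1-2/T)^T\to e^{-2}$. It therefore exceeds $1/10$ with probability bounded away from zero, and $\Omega_T$ contains such a design for large $T$. Fix one. Let $\mathcal I$ be the union of its empty intervals other than the two outermost intervals of the partition. Then $P(X_0\in\mathcal I)\ge1/20$, and the two outermost intervals contain $\{|x|>z_T\}$.

For $1\le t\le T$, consider the event that $X_{t-1}\in\mathcal I$, that $|X_t|>z_T$, and that every other $X_s$, $0\le s\le T$, satisfies $|X_s|\le z_T$ and lies outside the interval containing $X_{t-1}$. These $T$ events are disjoint, and each has probability at least $(20T)^{-1}(1-3/T)^{T-1}$. On each of them the interval $I$ containing $X_{t-1}$ has $Z(I)=X_t$ and $Z'(I)=0$. So $P(\Delta(\mathcal D_T)>z_T)\ge c$ under every pairing, which proves the claim.

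For the standard Laplace law, $z_T=\log T$. For the other assertions let $q_k=k$ in case (i) and $q_k=q$ in case (ii). Choose increasing $T_k$ with $(2k\alpha_{T_k})^{q_k}\le4^{-k}T_k$. Spread mass $2/T_k$ uniformly over $\{k\alpha_{T_k}\le|x|\le2k\alpha_{T_k}\}$, and the remaining mass uniformly over $[-1,1]$. This law has the required moments, and $z_{T_k}\ge k\alpha_{T_k}$.

(iii) We use a variant of the chain of Doukhan, Massart and Rio (1994). On $(0,1)$ let $\pi(dw)=bw^{b-1}dw$ and $\nu(dw)=(b+1)w^bdw$. From the state $w$, propose $w'\sim\nu$ and accept it with probability $\min\{1,w/w'\}$. This Metropolis chain $(W_t)$ has invariant law $\pi$, from which we start it. At $w$ it accepts with probability at least $w$.

As in Liu (1996), run two copies with the same proposals and the same uniform variables for acceptance. The lower copy remains the lower one until it first accepts, and at that time the copies merge. Hence the mixing coefficients of $(W_t)$ are at most
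$$2\int(1-w)^k\,\pi(dw)=O(k^{-b}).$$

Let $X_t=s_t(1+W_t)$, where the $s_t$ are independent fair signs, independent of $(W_t)$. This is a stationary Markov chain with $m=0$, $1\le|\varepsilon_t|\le2$, $\beta(k)=O(k^{-b})$ and $F(1+w)=(1+w^b)/2$.

Put $w_j=2^{(1-j)/b}$, and take the smallest $j$ with $Tw_{j-1}^{b+1}\le1/4$. Then $w_j\asymp T^{-1/(b+1)}$. For $J=[w_j,w_{j-1})$ we have $\pi(J)=w_j^b$ and $T\nu(J)\le1/4$. The interval $I=1+J$ belongs to $\mathcal D_T$ for large $T$. The chain $W$ visits $J$ before time $T$ with probability at most $\pi(J)+T\nu(J)\le1/2$. So $\Omega_T$ contains a design for which $Z'(I)=0$.

Let $n_J$ be the number of visits of $W$ to $J$ before time $T$. Then $En_J=Tw_j^b\asymp T^{1/(b+1)}$. The holding time at any point of $J$ has mean at most $1/w_j$. From any state in $J$, the expected number of visits in the next $T$ steps is therefore at most $(1+T\nu(J))/w_j\le2/w_j$. Hence
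$$En_J^2\le4En_J/w_j\le C(En_J)^2.$$

Given $W$, the sum
$$Z(I)=\sum_t1(W_{t-1}\in J,\ s_{t-1}=1)\,s_t(1+W_t)$$
is a martingale with $n_J$ increments bounded by $2$. Its conditional second moment is at least $n_J/2$, and its conditional fourth moment is at most $Cn_J^2$. The Paley–Zygmund inequality gives $P(|Z(I)|\ge cT^{1/(2b+2)})\ge c$. □

PROOF OF THEOREM 2.4. Put $K_j(z)=z^jK(z)$. The weights have the form $w_t(x)=\sum_{j<r}d_j(x)K_j((x-X_{t-1})/h)$, where $d_j(x)$ depends only on the design. We quote three estimates from NK: Lemma 2.2, formulas (5.29)–(5.30), and Proposition 2.2. Uniformly in $x\in\mathcal X$,

$$d_j(x)=d_j^\infty(x)+\tilde O((Th)^{-3/2}\ell,T^{-\lambda}),\tag{4.21}$$
$$S_j(x):=\sum_tK_j((x-X_{t-1})/h)\,\varepsilon_t=\tilde O((Th\ell)^{1/2},T^{-\lambda}),\tag{4.22}$$
$$\sum_tw_t(x)m(X_{t-1})-m(x)=b_\infty(x)+\tilde O(h^r(Th)^{-1/2}\ell,T^{-\lambda}).\tag{4.23}$$

Here $d_j^\infty=O((Th)^{-1})$ and $b_\infty=O(h^r)$ are nonrandom.

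Restrict $\Omega_T$ to designs satisfying the bounds (4.21) and (4.23), and mark regression quantities by a prime. By (2.3), except with probability $CT^{-\lambda}$,

$$|d_jS_j-d_j'S_j'|\le|d_j-d_j'||S_j|+|d_j'||S_j-S_j'|\le C(Th)^{-1}\big(\ell^{3/2}+\Delta(\mathcal R_{\rm all})\big).\tag{4.24}$$

Now apply Theorem 2.1 to the stochastic parts and (4.23) to the remaining parts of the two estimators. □

PROOF OF THEOREM 3.1. We first replace the residuals by the true errors $\varepsilon_t^\circ=x_t-m(x_{t-1})$ of the observed sample. Truncate at $\tau=T^{\delta/2}$, with $q$ and $L$ as in the proof of Theorem 2.1.

Consider the auxiliary model with two-dimensional regressor $(X_{t-1},\bar\varepsilon_t)$ and error $\bar\varepsilon_te_t$. Its filtration at time $t$ is generated by the whole chain and $e_1,\dots,e_t$. It satisfies (A1), and after division of the errors by $C\tau$ it satisfies (2.4) with parameter $1$. Its fixed-design counterpart is exactly the bootstrap based on the truncated true errors.

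On rectangles $I\times\mathbb R$, its sums have the same covariance as the sums of the $\bar\varepsilon_t$ over the intervals $I$. Apply Proposition 2.1 to both models on the grid of order $T$, and glue along the common Gaussian vector. The resulting error is at most $C\tau\ell^5$. Removing the truncation and passing to all intervals as in (4.15) costs at most $C\tau\ell^3$. Thus, for all samples outside a set of probability $O(T^{-\lambda})$,
$$\sup_I\Big|Z(I)-\sum_{t:\,x_{t-1}\in I}\varepsilon_t^\circ e_t\Big|=\tilde O(T^\delta,T^{-\lambda}).$$
By the argument for (4.24), the theorem holds with $\varepsilon_t^\circ e_t$ in place of $\varepsilon_t^*$.

It remains to bound $\sum_tw_t'(x)(m-\hat m_h)(x_{t-1})e_t$. Apply (4.21) to (4.23) on a slightly larger interval. Outside a set of samples of probability $O(T^{-\lambda})$, we have $|\hat m_h-m|\le\varrho:=C(h^r+(\ell/(Th))^{1/2})$ there. By (4.1), we may also assume that every window $[x-h,x+h]$, $x\in\mathcal X$, contains at most $CTh$ design points.

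Intervals pick out at most $T^2$ subsets of the design. By (F3), the sums of $(m-\hat m_h)(x_{t-1})e_t$ over subintervals of these windows are uniformly $\tilde O(\varrho(Th\ell)^{1/2},T^{-\lambda})$. As functions of $x_{t-1}$, the weights have total variation $O((Th)^{-1})$. Summation by parts gives the bound $C(h^r(Th)^{-1/2}\ell^{1/2}+(Th)^{-1}\ell)$, which is of the required order. □

PROOF OF THEOREM 3.2. Lemma 3.2(i) of NK states that, outside a set of samples of probability $O(T^{-\lambda})$, the conditional probability of $V^*\in[c_1,c_2]$ is
$$O\big((c_2-c_1)(Th\ell)^{1/2}+(Th)^{-1/2}T^\delta\big).$$
Let $V=\sup_{\mathcal X}|\hat m_h-m_h|$, and let $\Psi$ and $\Psi^*$ be the distribution functions of $V$ and of $V^*$ given the sample. Put $\epsilon=C((Th)^{-1/2}T^\delta+h^r\ell^{3/2})$. By the quoted lemma and Theorem 3.1 with $\delta/2$, we have $\|\Psi-\Psi^*\|_\infty\le\epsilon$ outside the exceptional set. The jumps of $\Psi^*$ are then at most $\epsilon$, and those of $\Psi$ at most $3\epsilon$.

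Hence $|\Psi(t_\alpha^*)-(1-\alpha)|\le2\epsilon$. Outside the exceptional set, therefore,
$$\{\Psi(V)<1-\alpha-2\epsilon\}\subset\{V\le t_\alpha^*\}\subset\{\Psi(V)\le1-\alpha+2\epsilon\}.$$
Both outer events have probability $1-\alpha+O(\epsilon)$. Taking $\lambda\ge1$ completes the proof. □
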